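# The limiting distribution of the fused lasso via fixed signs

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the limit theorem of Tibshirani *et al.* (2005) for the fused lasso. The setting is theirs: a fixed number of features, a non-singular limiting Gram matrix and penalty parameters that converge after division by the square root of the sample size. Fixing the signs of the truly non-zero coefficients and differences gives a criterion that lies below the fused lasso criterion and equals it near the true parameter. Its rescaled minimizer is a continuous function of finitely many convergent quantities, and the two criteria have the same minimizer with probability tending to 1. No theorem on convergence of random functions or their minimizers is needed. For a standardized design of full column rank, the argument also gives a finite sample bound on the probability that the two minimizers differ.

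*Keywords*: Continuous mapping theorem; Fused lasso; Lasso; Least squares regression; Limiting distribution

## 1. Introduction

We observe $N$ outcomes from the linear model

$$y_i=\mathbf x_i^{\mathrm T}\beta+\varepsilon_i,\qquad i=1,\ldots,N, \tag{1}$$

where $\mathbf x_1,\mathbf x_2,\ldots$ are non-random $p$-vectors and the errors are independent and identically distributed with mean 0 and variance $\sigma^2$. Given $\lambda_N^{(1)},\lambda_N^{(2)}\geqslant0$, the fused lasso estimate $\hat\beta_N$ minimizes

$$Q_N(b)=\sum_{i=1}^N(y_i-\mathbf x_i^{\mathrm T}b)^2+\lambda_N^{(1)}\sum_{j=1}^p|b_j|+\lambda_N^{(2)}\sum_{j=2}^p|b_j-b_{j-1}|. \tag{2}$$

Theorem 1 of Tibshirani *et al.* (2005) identifies the limiting distribution of $\sqrt N(\hat\beta_N-\beta)$ for fixed $p$. Our aim is an elementary proof of that theorem.

The original proof follows Knight and Fu (2000). It checks that the rescaled criterion has convergent finite dimensional distributions, and leaves the passage from criteria to minimizers to a theorem of Geyer (1996) on convex random functions. Hejný *et al.* (2024) treat general convex penalties in the same way, and note that the last step can instead be based on the argmax theorem in van der Vaart and Wellner (1996). Hjort and Pollard (1993) give a related general method, which upgrades pointwise convergence to locally uniform convergence and then bounds the distance to the minimizer of a simpler criterion.

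We also compare with a simpler criterion, but we choose it so that the two minimizers are usually *equal*. The ingredients have precedents. Solving a problem with prescribed signs and checking the signs afterwards is familiar from lasso algorithms (Osborne *et al.*, 2000) and support recovery (Wainwright, 2009). Ewald and Schneider (2018) use lasso criteria with all signs fixed to study confidence sets. Ghoshal *et al.* (2027) approximate total variation denoising, in a different asymptotic regime, by an oracle that knows the locations and signs of the adjacent jumps. Closest to our setting, Hejný *et al.* (2024) exploit the local form of a polyhedral penalty to prove convergence of sparsity and fusion patterns, starting from the tightness that the limit theorem supplies. Here the local form proves the limit theorem itself. It can do so because it is also a *global lower bound*, so nothing about $\hat\beta_N$ has to be known in advance.

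Section 2 introduces the comparison criterion, and Section 3 proves the theorem. A finite sample consequence is given in Section 4, and Section 5 compares the argument with the earlier ones.

## 2. The fused lasso with fixed signs

Write the penalty in criterion (2) as $\sum_{k=1}^m\lambda_{Nk}|d_k^{\mathrm T}b|$, with $m=2p-1$. The linear forms $d_k^{\mathrm T}b$ are the $p$ coordinates of $b$, with weight $\lambda_N^{(1)}$, and its $p-1$ successive differences, with weight $\lambda_N^{(2)}$. Define

$$h_k(b)=\begin{cases}\operatorname{sgn}(d_k^{\mathrm T}\beta)\,d_k^{\mathrm T}b&\text{if }d_k^{\mathrm T}\beta\neq0,\\ |d_k^{\mathrm T}b|&\text{if }d_k^{\mathrm T}\beta=0,\end{cases}$$

and let $\tilde Q_N$ be $Q_N$ with each $|d_k^{\mathrm T}b|$ replaced by $h_k(b)$. This criterion has two useful properties.

First, since $\pm t\leqslant|t|$,

$$\tilde Q_N\leqslant Q_N\ \text{ on }\mathbb R^p,\qquad \tilde Q_N=Q_N\ \text{ on }U, \tag{3}$$

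where $U$ is the set of $b$ such that $\operatorname{sgn}(d_k^{\mathrm T}b)=\operatorname{sgn}(d_k^{\mathrm T}\beta)$ whenever $d_k^{\mathrm T}\beta\ne0$. The set $U$ is open, contains $\beta$ and does not depend on $N$.

Second, both cases of the definition give $h_k(\beta+t\mathbf u)=h_k(\beta)+t\,h_k(\mathbf u)$ for all $t\geqslant0$. Expanding the squares therefore gives the exact identity

$$\tilde Q_N(\beta+\mathbf u/\sqrt N)-\tilde Q_N(\beta)=F(\mathbf u;C_N,\mathbf W_N,\gamma_N), \tag{4}$$

where

$$F(\mathbf u;A,\mathbf w,\gamma)=-2\mathbf u^{\mathrm T}\mathbf w+\mathbf u^{\mathrm T}A\mathbf u+\sum_{k=1}^m\gamma_kh_k(\mathbf u)$$

and

$$C_N=\frac1N\sum_{i=1}^N\mathbf x_i\mathbf x_i^{\mathrm T},\qquad \mathbf W_N=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\mathbf x_i,\qquad \gamma_{Nk}=\frac{\lambda_{Nk}}{\sqrt N}.$$

The function $F$ itself does not involve $N$. We need one fact about it, which follows from the usual argument for the maximum theorem (Berge, 1963). Throughout, $\|\cdot\|$ is the Euclidean norm.

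**Lemma 1.** Let $\theta=(A,\mathbf w,\gamma)$ range over the triples with $A$ symmetric positive definite, $\mathbf w\in\mathbb R^p$ and $\gamma\in[0,\infty)^m$. Then $F(\cdot\,;\theta)$ has a unique minimizer $T(\theta)$, and $T$ is continuous.

*Proof.* Let $a$ be the least eigenvalue of $A$, and let $M=2\|\mathbf w\|+\sum_k\gamma_k\|d_k\|$. The function $F(\cdot\,;\theta)$ is continuous and strictly convex, vanishes at $\mathbf 0$ and is at least $a\|\mathbf u\|^2-M\|\mathbf u\|$. So it has a unique minimizer, and $\|T(\theta)\|\leqslant M/a$.

If $\theta_n\to\theta$, this inequality shows that $T(\theta_n)$ is bounded. Let $\mathbf v$ be any subsequential limit. Since $F$ is jointly continuous, $F(T(\theta_n);\theta_n)\leqslant F(\mathbf u;\theta_n)$ gives $F(\mathbf v;\theta)\leqslant F(\mathbf u;\theta)$ for every $\mathbf u$. Hence $\mathbf v=T(\theta)$, and $T(\theta_n)\to T(\theta)$. $\square$

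When $C_N$ is non-singular, the lemma also shows that $\hat\beta_N$ exists, is unique and is measurable. Indeed, up to an additive constant, $Q_N$ has the form that $F$ takes when $\beta=0$.

## 3. Asymptotic properties

**Theorem 1** (Tibshirani *et al.*, 2005). In model (1), let $p$ and $\beta$ be fixed. Suppose that $\lambda_N^{(l)}/\sqrt N\to\lambda_0^{(l)}\geqslant0$ for $l=1,2$, and that $C_N\to C$ with $C$ non-singular. Then

$$\sqrt N(\hat\beta_N-\beta)\to_{\mathrm d}\arg\min(V),$$

where $\mathbf W\sim\mathcal N(\mathbf 0,\sigma^2C)$ and

$$\begin{aligned}V(\mathbf u)={}&-2\mathbf u^{\mathrm T}\mathbf W+\mathbf u^{\mathrm T}C\mathbf u+\lambda_0^{(1)}\sum_{j=1}^p\{u_j\operatorname{sgn}(\beta_j)I(\beta_j\ne0)+|u_j|I(\beta_j=0)\}\\&+\lambda_0^{(2)}\sum_{j=2}^p\{(u_j-u_{j-1})\operatorname{sgn}(\beta_j-\beta_{j-1})I(\beta_j\ne\beta_{j-1})+|u_j-u_{j-1}|I(\beta_j=\beta_{j-1})\}.\end{aligned}$$

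*Proof.* With $\gamma_0=\lim\gamma_N$, we have $V=F(\cdot\,;C,\mathbf W,\gamma_0)$. The central limit theorem, whose conditions are checked in Section 3.1, gives

$$\mathbf W_N\to_{\mathrm d}\mathbf W. \tag{5}$$

For large $N$, $C_N$ is positive definite. By identity (4), lemma 1 and the continuous mapping theorem, $\tilde Q_N$ then has a unique minimizer $\tilde\beta_N$, and

$$\sqrt N(\tilde\beta_N-\beta)=T(C_N,\mathbf W_N,\gamma_N)\to_{\mathrm d}T(C,\mathbf W,\gamma_0)=\arg\min(V). \tag{6}$$

In particular $\tilde\beta_N\to\beta$ in probability, so $P(\tilde\beta_N\in U)\to1$. When $\tilde\beta_N\in U$, property (3) gives, for every $b\neq\tilde\beta_N$,

$$Q_N(b)\geqslant\tilde Q_N(b)>\tilde Q_N(\tilde\beta_N)=Q_N(\tilde\beta_N). \tag{7}$$

Thus $P(\hat\beta_N=\tilde\beta_N)\to1$, and the limit (6) holds for $\hat\beta_N$ also. $\square$

To see the mechanism, take $p=1$, $C_N=1$ and $\beta>0$. Let $z$ be the least squares estimate and put $\tau=\lambda_N^{(1)}/(2N)$. Then $\hat\beta_N=\operatorname{sgn}(z)(|z|-\tau)_+$ and $\tilde\beta_N=z-\tau$. These agree whenever $z>\tau$, an event whose probability tends to 1.

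### 3.1. The errors

Statement (5) is the usual central limit theorem for least squares, and we verify it for completeness. We have

$$\frac{\|\mathbf x_N\|^2}{N}=\operatorname{tr}(C_N)-\frac{N-1}{N}\operatorname{tr}(C_{N-1})\to0,$$

and hence $\max_{i\leqslant N}\|\mathbf x_i\|^2/N\to0$. Fix $\mathbf t\in\mathbb R^p$ and put $c_{Ni}=\mathbf t^{\mathrm T}\mathbf x_i/\sqrt N$. Then $\sum_ic_{Ni}^2\to\mathbf t^{\mathrm T}C\mathbf t$ and $c_N^*=\max_i|c_{Ni}|\to0$. For each $\eta>0$, dominated convergence gives

$$\sum_iE\{c_{Ni}^2\varepsilon_i^2I(|c_{Ni}\varepsilon_i|>\eta)\}\leqslant\Big(\sum_ic_{Ni}^2\Big)E\{\varepsilon_1^2I(c_N^*|\varepsilon_1|>\eta)\}\to0.$$

This is Lindeberg's condition, so $\mathbf t^{\mathrm T}\mathbf W_N\to_{\mathrm d}\mathcal N(0,\sigma^2\mathbf t^{\mathrm T}C\mathbf t)$. The Cramér–Wold device gives statement (5).

Tibshirani *et al.* (2005) specify only the mean and variance of the errors, and their proof takes statement (5) as given. We have used the error model of Knight and Fu (2000), but nothing is lost by this choice. Our proof uses the errors only through statement (5), so it applies to any errors, and any triangular array of predictors with $C_N\to C$, for which that statement holds. Conversely, statement (5) is necessary for the theorem: with both penalties equal to 0, the conclusion reads $C_N^{-1}\mathbf W_N\to_{\mathrm d}C^{-1}\mathbf W$, which is equivalent to it.

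## 4. A finite sample bound

Neither identity (4) nor comparison (7) involves a limit, so they can also be used at a given $N$ and $p$. If $\beta=0$, the two criteria are identical. Otherwise let $\delta$ be the smallest non-zero value among the $|\beta_j|$ and the $|\beta_j-\beta_{j-1}|/\sqrt2$.

**Theorem 2.** In model (1), suppose that $\beta\ne0$ and that $C_N$ has unit diagonal and least eigenvalue $a_N>0$. Put $g_N=(\lambda_N^{(1)}+2\lambda_N^{(2)})/\sqrt N$. Then

$$P\{\sqrt N(\hat\beta_N-\beta)\neq T(C_N,\mathbf W_N,\gamma_N)\}\leqslant\frac{2\sigma+g_N}{a_N\delta}\sqrt{\frac pN}. \tag{8}$$

*Proof.* Write $T_N=T(C_N,\mathbf W_N,\gamma_N)$. Since

$$\sum_k\gamma_{Nk}|h_k(\mathbf u)|\leqslant g_N\sum_j|u_j|\leqslant g_N\sqrt p\,\|\mathbf u\|,$$

the inequality $F(T_N;C_N,\mathbf W_N,\gamma_N)\leqslant0$ gives $a_N\|T_N\|\leqslant2\|\mathbf W_N\|+g_N\sqrt p$. Also $E\|\mathbf W_N\|^2=\sigma^2p$, so $E\|T_N\|\leqslant(2\sigma+g_N)\sqrt p/a_N$.

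The open ball of radius $\delta$ about $\beta$ lies in $U$. By comparison (7), the event in bound (8) therefore requires $\|T_N\|\geqslant\delta\sqrt N$. Markov's inequality completes the proof. $\square$

With Gaussian errors, $\mathbf W_N$ is exactly $\mathcal N(\mathbf 0,\sigma^2C_N)$. The right-hand side of inequality (8) then bounds the total variation distance between the law of $\sqrt N(\hat\beta_N-\beta)$ and that of $\arg\min(V)$, with $V$ formed from $C_N$ and $\lambda_N^{(l)}/\sqrt N$ in place of their limits. This distance tends to 0 even for growing $p$, provided that $p/N\to0$, $\sigma$ and $g_N$ are bounded, and $a_N$ and $\delta$ stay away from 0.

## 5. Discussion

In the earlier proofs the substantial step is the transfer of convergence from a sequence of random functions to their minimizers. That step is absent here. Identity (4) reduces the sequence to one deterministic function with a finite dimensional parameter, and the transfer to the fused lasso is the single line (7). We need no epi-convergence, no passage from pointwise to uniform convergence and no preliminary proof that $\hat\beta_N$ is consistent or that its rescaled error is tight. Convexity is used only to make minimizers unique.

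The proof of theorem 1 makes no use of the particular vectors $d_k$. It applies unchanged to any fixed finite collection of linear forms with non-negative weights for which each $\lambda_{Nk}/\sqrt N$ converges. This covers the ordinary lasso, as well as the nearest neighbour and two-way grid penalties suggested by Tibshirani *et al.* (2005).

The argument does rely on the loss being quadratic and the penalty being piecewise linear. For other convex losses or curved penalties the exact identities can fail, and the general methods cited in Section 1 remain the appropriate tools.
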